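\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title{The graphical lasso under a common factor:\\ rank-reversing graphs and short positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical lasso is often applied to data, such as stock returns, that are driven by a common factor. The true inverse covariance matrix is then dense, and sparse recovery theory does not say what the estimator returns. We determine the answer for a one-factor model whose loadings fill an interval $[a,b]$ with $b/a<1+\sqrt2$. The penalty $\lambda$ may range from just above $1/p+\sqrt{\log p/n}$ to an explicit constant. First, the estimated graph reverses ranks: in an explicit weighted ranking of the loadings, a variable at quantile $t$ is joined only to variables near quantile $1-t$. In particular, all edges among the most heavily loaded variables are deleted. Second, when the sampling error is small, the number of edges has exact order $p^{5/3}\lambda^{-1/3}$. Third, the covariance estimate is uniformly close to another one-factor matrix, whose loadings come from an optimal transport potential. Fourth, the resulting minimum variance portfolio sells short the upper half of the ranking. Its true variance has order $\lambda^2+1/p$, although its estimated variance has order $1/p$. All bounds are non-asymptotic.
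\end{abstract}

\section{Introduction}
This paper describes the $\ell_1$ regularized Gaussian maximum likelihood estimate when the features share a common factor. For a positive semidefinite $p\times p$ matrix $S$, usually the sample covariance of $n$ observations, and a penalty $\lambda>0$, the graphical lasso \cite{BEA,FHT} is the solution $X$ of
\begin{equation}\label{primal}
\underset{X\succ0}{\text{minimize}}\quad -\log\det X+\la S,X\ra+\lambda\sum_{i,j}|X_{ij}|.
\end{equation}
Its inverse $Y=X^{-1}$ solves the dual problem
\begin{equation}\label{dual}
\underset{Y\succ0}{\text{maximize}}\quad \log\det Y\qquad\text{subject to}\quad \|Y-S\|_\infty\le\lambda,
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute entry. The estimated graph has an edge between $i\ne j$ when $X_{ij}\neq0$.

Dalal and Rajaratnam \cite{DR} solve (\ref{dual}) with their G-AMA algorithm and extend it to arbitrary bounds on the entries of $Y$. They then use the estimate to build a minimum variance portfolio of 29 Dow Jones stocks. The reported size of its short side is $0.000$ for every estimation horizon, while all competing estimators take short positions. Stock returns are dominated by a market factor, and the inverse of a one-factor covariance matrix has no zero entries, so there is no sparse graph to recover. This suggests a question. \emph{Which edges does (\ref{primal}) keep when the only source of dependence is a common factor, and does the resulting portfolio avoid short sales?}

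One might expect the strongest edges to survive. We show that they do not. Let $\Sigma=\beta\beta^T+\operatorname{diag}(\psi)$, order the variables by their loadings $\beta_i$, and give variable $i$ a mass close to its signal-to-noise ratio $\beta_i^2/\psi_i$. The estimated graph is then a thin band that pairs quantile $t$ with quantile $1-t$. For example, if the loadings are uniform on $[a,b]$, the $\psi_i$ are equal and $\lambda$ is small, every edge satisfies
\[
\beta_i^3+\beta_j^3\approx a^3+b^3.
\]
The portfolio buys each low-beta asset and sells short its high-beta partner. It hedges a distorted factor, and keeps an exposure of order $\lambda$ to the true one however many assets there are. By contrast, the particular tuning rule of \cite{DR} makes the estimate diagonal in a large one-factor market, and a diagonal estimate never sells short.

Section 2 states the model and introduces a reduced problem in $p$ variables. Section 3 shows that this problem governs the graph and the covariance estimate, and Section 4 treats wider ranges of loadings. Section 5 analyzes the portfolio. All proofs are in the appendices.

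\subsection{Prior Work}
Earlier work either imposes conditions under which (\ref{primal}) finds a sparse truth, or changes the estimator to account for factors. We know of no earlier description of the graph, its size or the portfolio when (\ref{primal}) itself is applied to a pervasive factor with unequal loadings.

\subsection*{Structure of the Graphical Lasso Solution}
Support recovery holds under an irrepresentability condition \cite{RWRY} and can fail without it \cite{Mei}. Hein\"avaara et al.\ \cite{HLCH} demonstrate severe failures for sparse models with nearly linear dependencies. The connected components of the estimated graph are found by thresholding $S$ at $\lambda$ \cite{MH,WFS}, and under further conditions so is the graph itself \cite{FS}. In our setting the thresholded graph is complete. For maximum likelihood estimation with nonnegative partial correlations \cite{SH}, Lauritzen, Uhler and Zwiernik \cite{LUZ} bound the graph by means of a maximum weight spanning forest. For a one-factor correlation matrix that bound is also the complete graph.

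\subsection*{Latent Factors and Portfolios}
Factors can be modeled by a low rank term \cite{CPW} or removed before estimation \cite{LS}. Thresholding the estimate suffices when their effect is weak enough \cite{WA}. Goto and Xu \cite{GX} study graphical lasso portfolios empirically. For a known one-factor covariance, the long-short and long-only minimum variance portfolios are well understood \cite{GH,CST,KS}. Goldberg, Papanicolaou and Shkolnik \cite{GPS} show that over-dispersed principal component loadings lead to underestimated portfolio risk. Theorem \ref{t:port} finds a similar effect that is caused by the penalty and is present even when $S=\Sigma$.

\subsection*{Sources of the Techniques}
We regress each variable on all the others, as in Guttman's image analysis \cite{Gut} and in the row updates of \cite{BEA}. We also use Kantorovich duality on the line and the domination principle for M-matrices \cite{DMS}. The forms of these tools that we need are proved below.

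\section{A transport problem for the one-factor model}
\subsection{Methodology and problem formulation}
Fix $0<a<b$ and $K\ge1$, and let
\[
\Sigma=\beta\beta^T+\operatorname{diag}(\psi),\qquad a\le\beta_1<\dots<\beta_p\le b.
\]
Our results hold at any resolution $\delta>0$ for which the following conditions are met.
\begin{itemize}\itemsep0pt
\item[(A1)] $1/K\le\psi_i\le K$ for all $i$, and $(b-a)^2+2\lambda\le2a^2-1/K$.
\item[(A2)] $\lambda p\delta^3\ge1$ and $\|S-\Sigma\|_\infty\le\lambda\delta^2$.
\item[(A3)] Each subinterval of $[a,b]$ of length $\delta$ contains between $p\delta/K$ and $Kp\delta$ loadings.
\end{itemize}
Condition (A1) allows any ratio $b/a<1+\sqrt2$. For instance, loadings in $[0.7,1.3]$ allow all $\lambda\le0.3$. The error $S-\Sigma$ in (A2) is otherwise arbitrary.

Unless stated otherwise, we assume (A1)--(A3) and $\delta\le\delta_0$. The constant $\delta_0>0$, the constants $C$, and those implied by $O(\cdot)$ and $\asymp$ depend only on $a,b,K$. In particular, they do not depend on $\lambda$. We write
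\[
\epsilon=\lambda\delta^2,\quad c(x,y)=xy-\lambda,\quad c_{ij}=c(\beta_i,\beta_j),\quad
\sigma_i=\beta_i^2+\psi_i+\lambda,\quad \theta=\frac{(b-a)^2}{a^2-\lambda}.
\]
By (A2), $1/(p\delta)\le\epsilon$. By (A1), $\theta\le2-1/(Ka^2)$, and also
\begin{equation}\label{weak}
a^2-\lambda\ge\frac1{2K},\qquad(\theta-2)\lambda\le\frac1{2K}.
\end{equation}

Our first step is to drop the off-diagonal upper bounds in (\ref{dual}). This gives a one-sided case of the bound constrained problem of \cite[Section 4]{DR}:
\begin{equation}\label{onesided}
\underset{Y\succ0}{\text{maximize}}\ \ \log\det Y\quad\text{subject to}\quad
Y_{ii}\le S_{ii}+\lambda,\quad Y_{ij}\ge S_{ij}-\lambda\ \ (i\ne j).
\end{equation}
The feasible set is bounded and contains $S+\lambda I$, so there is a unique solution $Y$. With $X=Y^{-1}$, it is characterized by feasibility and
\begin{equation}\label{kkt}
Y_{ii}=S_{ii}+\lambda,\qquad X_{ij}\le0,\qquad X_{ij}(Y_{ij}-S_{ij}+\lambda)=0\qquad(i\ne j).
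\end{equation}
From now on $X$ and $Y$ denote this solution. Theorem \ref{t:main} shows that they also solve (\ref{primal}) and (\ref{dual}).

Our second step is to guess that $Y$ is close to $gg^T$ plus a diagonal matrix. Keeping only the contribution of the diagonal matrix to the determinant leads to the \emph{reduced problem}
\begin{equation}\label{reduced}
\underset{0<g_i<\sqrt{\sigma_i}}{\text{maximize}}\quad\sum_i\log(\sigma_i-g_i^2)\qquad
\text{subject to}\quad g_ig_j\ge c_{ij}\ \text{ for all }i,j.
\end{equation}
In the variables $\log g_i$, the constraints are those of a Kantorovich dual problem. The solution $g$ does not depend on $S$. It defines masses, ranks, distances from the antidiagonal, and slacks:
\[
\mu_i=\frac{g_i^2}{\sigma_i-g_i^2},\qquad F_i=\frac{\sum_{k\le i}\mu_k}{\sum_k\mu_k},\qquad
D_{ij}=|F_i+F_j-1|,\qquad s_{ij}=\log\frac{g_ig_j}{c_{ij}}\ge0 .
\]
Put $F_0=0$. For $t\in(F_{i-1},F_i]$, let $\iota(t)=i$ be the variable at quantile $t$.

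\section{Analysis of the graph and rates of convergence}
We first solve the reduced problem. We then show that the edge weights of $X$ form a nearly optimal transport plan, which locates the edges on average. A maximum principle finally turns this into a statement about every entry.

\begin{lemma}\label{l:red}
Problem (\ref{reduced}) has a unique solution. It satisfies $g_i=\beta_i+O(\lambda)$ and $g_i\asymp\sigma_i-g_i^2\asymp\mu_i\asymp1$, and
\begin{equation}\label{mono}
\log(g_k/\beta_k)-\log(g_i/\beta_i)\asymp\lambda(\beta_k-\beta_i)\qquad(i<k).
\end{equation}
Moreover, $s_{\iota(t)\iota(1-t)}=0$ for all but finitely many $t\in(0,1)$, and
\begin{equation}\label{slack}
s_{ij}+\epsilon\asymp\lambda D_{ij}^2+\epsilon\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

Let $x_1,\dots,x_p$ be vectors with Gram matrix $Y$. The regression of $x_i$ on the other vectors is described by
\[
d_i=1/X_{ii},\qquad P_{ik}=-d_iX_{ik}\ \ (k\ne i),\qquad P_{ii}=0,\qquad m_i=\sum_kP_{ik}x_k .
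\]
The coefficients $P_{ik}$ are nonnegative. Set $\rho_i=\sum_kP_{ik}$ and $\gamma_i=\|m_i\|$.

\begin{lemma}\label{l:apriori}
We have $\gamma_i\asymp d_i\asymp\rho_i\asymp1$, and $Y_{ij}\le c_{ij}+\theta\lambda+C\epsilon$ for $i\ne j$.
\end{lemma}

The next lemma says that a small average increase makes $\gamma$ satisfy the constraints $g_ig_j\ge c_{ij}$.

\begin{lemma}\label{l:pot}
There is a vector $h$ with $h_i\asymp1$ such that
\begin{itemize}\itemsep0pt
\item[(i)] $h_i\ge\gamma_i$ for all $i$, and $\sum_i(h_i-\gamma_i)\le Cp\epsilon$;
\item[(ii)] $h_ih_j\ge c_{ij}+\epsilon$ for all $i,j$, and $h_ih_j\ge Y_{ij}$ for $i\ne j$;
\item[(iii)] $|\log(h_i/\beta_i)-\log(h_j/\beta_j)|\le C\lambda|\beta_i-\beta_j|$;
\item[(iv)] $|X_{ij}|\le C\{(h_ih_j-c_{ij})+(h_i-\gamma_i)+(h_j-\gamma_j)\}$ for $i\ne j$.
\end{itemize}
\end{lemma}

Put $\zeta_i=\log(h_i/g_i)$. Positive definiteness of $X$ gives three averaged bounds.

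\begin{lemma}\label{l:avg}
We have
\[
\sum_i\mu_i\zeta_i\le Cp\epsilon,\qquad\sum_{i\ne j}|X_{ij}|D_{ij}^2\le Cp\delta^2,\qquad\sum_{i\ne j}X_{ij}^2\le Cp\epsilon .
\]
\end{lemma}

For pointwise bounds, let $N=\lceil1/\delta\rceil$. For $1\le l\le N$ define $J_l=(\frac{l-1}N,\frac lN]$, $B_l=\iota(J_l)$ and $l'=N+1-l$. Let $[l,r]$ denote the integers between $l$ and $r$ inclusive, in either order.

\begin{lemma}\label{l:chain}
There are numbers $\xi_1,\dots,\xi_N\ge\epsilon$ with $\sum_k\xi_k\le CN\epsilon$ such that
\begin{equation}\label{chain}
Y_{ij}\ge g_ig_j\exp\Big(-\sum_{k\in[l,r]}\xi_k\Big)\qquad\text{for all }i\in B_l,\ j\in B_{r'}.
\end{equation}
In addition, $\max_i|\zeta_i|\le C\lambda\delta$.
\end{lemma}

These lemmas, proved in Appendix A, lead to our main result.

\begin{theorem}\label{t:main}
Assume (A1)--(A3) and $\delta\le\delta_0$. Then $X$ is the graphical lasso estimate, and the following hold.
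\begin{itemize}\itemsep2pt
\item[(a)] \emph{Signs.} $X_{ij}\le0$ for $i\ne j$, and $\sum_{j\ne i}|X_{ij}|\asymp1$ for every $i$.
\item[(b)] \emph{Covariance.} $Y_{ij}=g_ig_j+O(\lambda\delta)$ for $i\ne j$, and $1/X_{ii}=\sigma_i-g_i^2+O(\lambda\delta)$.
\item[(c)] \emph{Location of the edges.} Every edge satisfies $|F_i+F_j-1|\le C\sqrt\delta$. The root mean square of $|F_i+F_j-1|$ over the edges, weighted by $|X_{ij}|$, is at most $C\delta$.
\item[(d)] \emph{Number of edges.} The edge set $E$ satisfies
\[
\frac{p}{C\lambda\delta^2}\le|E|\le Cp^2\delta .
\]
In particular, $|E|\asymp p^{5/3}\lambda^{-1/3}$ if the assumptions hold with $\delta=(\lambda p)^{-1/3}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Connections to the true graph}
Let $\nu_i=\beta_i^2/\psi_i$. The Sherman--Morrison formula gives
\[
|(\Sigma^{-1})_{ij}|\,\Sigma_{ij}=\frac{\nu_i\nu_j}{1+\sum_k\nu_k}\qquad(i\ne j).
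\]
Off the diagonal, the true edge weights are thus proportional to the \emph{independent} coupling of $\nu$ with itself. The estimated weights $|X_{ij}|Y_{ij}$ have row sums $X_{ii}Y_{ii}-1=\mu_i+O(\lambda\delta)$, and $\mu_i=\nu_i+O(\lambda)$. A small penalty therefore preserves the marginals but replaces the independent coupling by the \emph{countermonotone} one. Up to an error $O(\lambda)$, the ranks $F_i$ can be computed from $\nu$, which gives the example in the introduction.

If the $\psi_i$ are equal, or the variables are standardized, both the marginal and the partial correlation of a pair increase with its loadings. Yet no edge joins two variables of rank above $\frac12+C\sqrt\delta$, and these variables form a positive fraction of the total.

\subsection{Connections to regularized optimal transport}
Gonz\'alez-Sanz and Nutz \cite{GN} prove that the support of a quadratically regularized transport plan on the line has width of order the cube root of the regularization parameter. Theorem \ref{t:main}(d) has the same exponent, with parameter $1/(\lambda p)$. Their optimal density is an explicit pointwise function of the potentials. No such formula is available here, because the log-determinant couples all entries, and Lemma \ref{l:chain} takes its place.

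\subsection{Penalty parameter and sample size}
Suppose that the loadings are drawn independently from a density on $[a,b]$ that is bounded above and below, and that $S$ comes from $n\ge\log p$ Gaussian observations. With probability tending to one, $\|S-\Sigma\|_\infty\le C\sqrt{\log p/n}$ (see \cite{RWRY}). Since (A2) forces $\delta\ge p^{-1/3}/C$, condition (A3) follows for suitable $K$ from the Dvoretzky--Kiefer--Wolfowitz inequality. Theorem \ref{t:main} therefore applies with $\delta\to0$ whenever (A1) holds and
\[
\lambda\gg\frac1p+\sqrt{\frac{\log p}n}.
\]
This permits $p\gg n$. The two bounds in (d) match once $n\ge Cp^{4/3}\lambda^{-2/3}\log p$. The term $1/p$ cannot be removed.

\begin{proposition}\label{p:small}
Assume only (A1) and $S=\Sigma$. If $\lambda p$ is below a sufficiently small constant, then the graphical lasso graph is complete.
\end{proposition}

\section{Generalization to wider ranges of loadings}
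Condition (\ref{weak}) holds for any ratio $b/a$ when $K$ is large and $\lambda$ is small. In this generality the one-sided estimator still reverses ranks, and a single scalar inequality decides whether the graphical lasso agrees with it.

\begin{theorem}\label{t:gen}
Replace the second condition of (A1) by (\ref{weak}). Then conclusions (a)--(d) of Theorem \ref{t:main} hold for the solution of (\ref{onesided}). Moreover, there is a constant $C_0$ with the following properties.
\begin{itemize}\itemsep0pt
\item[(i)] If $g_p^2\le\beta_p^2+\lambda-C_0\lambda\delta$, this solution is the graphical lasso estimate.
\item[(ii)] If $g_p^2\ge\beta_p^2+\lambda+C_0\lambda\delta$, the graphical lasso estimate has a negative partial correlation.
\end{itemize}
For every $b/a>1+\sqrt2$, case (ii) occurs for some models with $S=\Sigma$ and $\delta$ arbitrarily small.
\end{theorem}
\begin{proof}
See Appendix B.
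\end{proof}

The ratio $1+\sqrt2$ is therefore sharp for Theorem \ref{t:main}(a). Beyond it, the graphical lasso can report negative partial correlations although all the true ones are positive.

\section{The minimum variance portfolio}
As in \cite{DR}, consider the portfolio $w=X\one/(\one^TX\one)$, and measure its short side by $\sum_i\max(-w_i,0)/\sum_i|w_i|$. Let $i^*=\iota(1-F_{i-1})$ be the partner of asset $i$ under rank reversal, and put
\[
u_i=\frac1{\sigma_i-g_i^2}\Big(1-\frac{g_i}{g_{i^*}}\Big)=\frac1{\psi_i}\Big(1-\frac{\beta_i}{\beta_{i^*}}\Big)+O(\lambda).
\]

\begin{theorem}\label{t:port}
Under the assumptions of Theorem \ref{t:main}, the following hold.
\begin{itemize}\itemsep2pt
\item[(a)] \emph{Weights.} $\sum_i|w_i-u_i/\one^Tu|\le C\delta$.
\item[(b)] \emph{Short side.} $w_i>0$ if $F_i\le\frac12-C\sqrt\delta$, and $w_i<0$ if $F_i\ge\frac12+C\sqrt\delta$. The size of the short side is at least $1/C$.
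\item[(c)] \emph{Risk.} The factor exposure satisfies $\beta^Tw\asymp\lambda$, and
\[
w^T\Sigma w\asymp\lambda^2+\frac1p,\qquad\text{whereas}\qquad w^TYw\asymp\min_{\one^Tv=1}v^T\Sigma v\asymp\frac1p .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The true minimum variance weights are proportional to $(1-\beta_i/\beta_0)/\psi_i$ for a single threshold $\beta_0$ \cite{CST}. The graphical lasso replaces this threshold by the loading of each asset's own partner. By (c), the true variance exceeds the estimated one by a factor of order $1+\lambda^2p$. When $\lambda$ is a sufficiently large multiple of $\sqrt{\log p/n}$ and $n\le p$, this factor has order $p\log p/n$.

The experiment in \cite{DR} uses $\lambda=0.1\|S\|_2$. Now $\|S\|_2$ is at least $p$ times the average entry of $S$, and the estimate is diagonal when $\lambda\ge\max_{i\ne j}|S_{ij}|$ \cite{MH,WFS}. In a large one-factor market this rule therefore returns the empty graph, with positive weights proportional to $1/(S_{ii}+\lambda)$. For $p=29$ it does so as soon as no off-diagonal entry exceeds $2.9$ times the average entry in absolute value. This would account for the reported zero short side, although we have not examined the data of \cite{DR}.

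\section{Conclusion}
Under a common factor, the graphical lasso solves a transport problem on the loadings. This determines the location and number of its edges, the bias of its covariance estimate, and the composition and risk of its portfolio. We have not treated several factors, the structure of the estimate in case (ii) of Theorem \ref{t:gen}, or penalties between those allowed by (\ref{weak}) and the value at which the graph becomes empty. We also do not know whether the uniform width $\sqrt\delta$ in Theorem \ref{t:main}(c) can be reduced to $\delta$.

\appendix
\section{Proofs for Section 3}
The proofs of the five lemmas use the second condition of (A1) only through (\ref{weak}).

\subsection{Preliminary identities}
By (\ref{weak}), $c\asymp1$ on $[a,b]^2$ and $\theta\le C$. Direct computation gives
\begin{equation}\label{deriv}
\partial_x\log\frac{c(x,y)}x=\frac{\lambda}{x\,c(x,y)}\asymp\lambda,\qquad
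-\partial_x\partial_y\log c(x,y)=\frac\lambda{c(x,y)^2}\asymp\lambda,
\end{equation}
and
\begin{equation}\label{square}
\frac{c(x,z)^2}{c(z,z)}=c(x,x)+\frac{\lambda(x-z)^2}{z^2-\lambda}
=x^2\Big(1-\frac\lambda{x^2}+\frac{\lambda(1/z-1/x)^2}{1-\lambda/z^2}\Big).
\end{equation}
Let $\Gamma(x)=\max_{z\in[a,b]}c(x,z)/\sqrt{c(z,z)}$. Then $\Gamma(x)^2/x^2\le1-\lambda/x^2+\theta\lambda/b^2$. Averaging this bound at $x$ and $y$ gives $\Gamma(x)\Gamma(y)/(xy)\le1-\lambda/(xy)+\theta\lambda/b^2$. Also $\Gamma(y)\ge\sqrt{c(y,y)}$ and $\Gamma(x)\ge c(x,y)/\sqrt{c(y,y)}$. Hence
\begin{equation}\label{Gamma}
c(x,y)\le\Gamma(x)\Gamma(y)\le c(x,y)+\theta\lambda,\qquad
\sigma_i-\Gamma(\beta_i)^2\ge\psi_i+(2-\theta)\lambda\ge\frac1{2K}.
\end{equation}

By (\ref{kkt}) and (A2),
\begin{equation}\label{Yc}
Y_{ij}\ge c_{ij}-\epsilon\ \text{ for all }i,j,\qquad Y_{ij}\le c_{ij}+\epsilon\ \text{ on edges},\qquad|Y_{ii}-\sigma_i|\le\epsilon .
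\end{equation}
In particular all entries of $Y$ are $\asymp1$. Since $x_i-m_i=d_i\sum_kX_{ik}x_k$, we have
\begin{equation}\label{resid}
\la m_i,x_j\ra=Y_{ij}-d_i1_{\{i=j\}},\qquad\la m_i,x_j-m_j\ra=P_{ij}d_j=P_{ji}d_i .
\end{equation}
Consequently
\begin{equation}\label{gram}
\gamma_i^2=Y_{ii}-d_i=\sum_kP_{ik}Y_{ik},\qquad\la m_i,m_j\ra=Y_{ij}-d_id_j|X_{ij}|\quad(i\ne j).
\end{equation}
In particular, $Y_{ij}\le\gamma_i\gamma_j$ whenever $i\ne j$ are not adjacent.

\subsection{Proof of Lemma \ref{l:red}}
In the variables $\log g_i$, the objective is strictly concave and the constraints are linear. By (\ref{Gamma}), $g_i=\Gamma(\beta_i)$ is feasible. Feasible points satisfy $g_i^2\ge c_{ii}>0$, and the objective tends to $-\infty$ as $g_i^2\to\sigma_i$. So there is a unique solution. Its Lagrange multipliers form a symmetric nonnegative matrix $\pi^\circ$, with row sums $\mu_i>0$, supported on $\{s_{ij}=0\}$.

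Every row thus contains a tight constraint, and
\[
\sqrt{c_{ii}}\le g_i=\max_j c_{ij}/g_j\le\Gamma(\beta_i).
\]
With (\ref{Gamma}) this proves the size estimates. The same formula places $g_k/g_i$ between the minimum and the maximum over $j$ of $c_{kj}/c_{ij}$, so (\ref{deriv}) gives (\ref{mono}). Since $F_i-F_{i-1}\asymp1/p\le C\delta$, condition (A3) yields
\begin{equation}\label{spread}
|\beta_i-\beta_k|+\delta\asymp|F_i-F_k|+\delta .
\end{equation}

For $i\le k$ and $j\le l$, (\ref{deriv}) gives
\begin{equation}\label{cross}
s_{ij}+s_{kl}-s_{il}-s_{kj}\asymp\lambda(\beta_k-\beta_i)(\beta_l-\beta_j).
\end{equation}
Thus $s_{ij}$ and $s_{kl}$ cannot both vanish when $i<k$ and $j<l$. For any $i,j$, one of the corners $\{\le i\}\times\{\le j\}$ and $\{>i\}\times\{>j\}$ therefore has no $\pi^\circ$-mass. Their normalized masses differ by $F_i+F_j-1$, so the first has normalized mass $\max(F_i+F_j-1,0)$. Hence $\pi^\circ$, normalized, is the law of $(\iota(t),\iota(1-t))$ for uniform $t$. Writing $s(t,t')=s_{\iota(t)\iota(t')}$, we conclude that $s(t,1-t)=0$ with finitely many exceptions.

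Given $i,j$, choose $t,t'\in(0,1)$ with $\iota(t)=i$ and $\iota(t')=j$, so that none of $t$, $1-t'$ and $\tau=(t+1-t')/2$ is exceptional. Apply (\ref{cross}) and (\ref{spread}) to the rectangle with opposite corners $(t,t')$ and $(1-t',1-t)$. The other two corners have zero slack, so $s_{ij}\le C\lambda(D_{ij}+\delta)^2$. Next use the rectangle with opposite corners $(t,t')$ and $(\tau,1-\tau)$. Both coordinate differences equal $(t+t'-1)/2$, and $s(\tau,1-\tau)=0$. Since $s\ge0$, we get $s_{ij}\ge C^{-1}\lambda\max(D_{ij}-C\delta,0)^2$. The two bounds prove (\ref{slack}).\qed

\subsection{Proof of Lemma \ref{l:apriori}}
For $k\ne i$, (\ref{resid}) gives $\gamma_i\ge Y_{ik}/\sqrt{Y_{kk}}$. With (\ref{gram}) this shows that $\gamma_i\asymp\rho_i\asymp1$ and $d_i\le C$. Let $z_i=\rho_i^{-1}\sum_kP_{ik}\beta_k\in[a,b]$. Since $c$ is affine in each argument, (\ref{Yc}) gives
\[
\gamma_i^2=\sum_kP_{ik}Y_{ik}\le\rho_i\{c(\beta_i,z_i)+\epsilon\},\qquad
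\gamma_i^2=\sum_{k,l}P_{ik}P_{il}Y_{kl}\ge\rho_i^2\{c(z_i,z_i)-\epsilon\}.
\]
Dividing the first inequality by the square root of the second yields $\gamma_i\le\Gamma(\beta_i)+C\epsilon$. By (\ref{Gamma}), $d_i=Y_{ii}-\gamma_i^2\ge1/(4K)$ for small $\delta$. For non-adjacent pairs, $Y_{ij}\le\gamma_i\gamma_j\le c_{ij}+\theta\lambda+C\epsilon$. For edges the bound follows from (\ref{Yc}).\qed

\subsection{Proof of Lemma \ref{l:pot}}
Partition $[a,b]$ into intervals with lengths between $\delta$ and $2\delta$. Let $Q_l$ be the set of indices whose loadings lie in the $l$th interval, so that $|Q_l|\asymp p\delta$. For $x\in[a,b]$ define
\[
H(x)=\min\Big\{\gamma^Tv:\ v\ge0\text{ is constant on each }Q_l,\ \ \sum_kv_kc(\beta_k,z)\ge c(x,z)\ \ \forall z\in[a,b]\Big\},
\]
and let $v(x)$ be a minimizer. Since $c\asymp1$ and $\gamma_k\asymp1$,
\begin{equation}\label{vb}
H(x)\asymp1,\qquad\sum_kv_k(x)\le C,\qquad\max_kv_k(x)\le\frac C{p\delta}\le C\epsilon .
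\end{equation}

\emph{Step 1: $H$ is not much larger than $\gamma$ on average.}
The function $H$ is convex because $c(x,z)$ is affine in $x$. Rescaling $v(x)$ shows that $H(y)\le H(x)\max_zc(y,z)/c(x,z)$. By (\ref{deriv}), $\log(H(x)/x)$ is therefore $C\lambda$-Lipschitz. Hence $H'(x)=H(x)/x+O(\lambda)=H(a)/a+O(\lambda)$ almost everywhere. Let $V_l$ be the oscillation of $H'$ inside the $l$th interval. Since $H'$ is monotone, $\sum_lV_l\le C\lambda$.

Let $\bar\beta_l$ be the mean loading in $Q_l$. The uniform probability vector on $Q_l$ is feasible for $x=\bar\beta_l$, so
\[
\sum_{i\in Q_l}H(\beta_i)\le|Q_l|\{H(\bar\beta_l)+2\delta V_l\}\le\sum_{i\in Q_l}\gamma_i+Cp\delta^2V_l .
\]
Summing over $l$ gives $\sum_i\{H(\beta_i)-\gamma_i\}\le Cp\epsilon$.

\emph{Step 2: pointwise lower bounds for $H$.}
Put $M_i=\sum_kv_k(\beta_i)m_k$, so that $\|M_i\|\le H(\beta_i)$. By (\ref{Yc}), (\ref{resid}), (\ref{vb}) and Lemma \ref{l:apriori}, for all $i,j$,
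\begin{align*}
\la M_i,x_j\ra&=\sum_kv_k(\beta_i)Y_{kj}-v_j(\beta_i)d_j\ge c_{ij}-C\epsilon,\\
\la M_i,x_j-m_j\ra&=\sum_kv_k(\beta_i)P_{jk}d_k\le C\epsilon .
\end{align*}
Thus $\la M_i,m_k\ra\ge c_{ik}-C\epsilon$ for all $k$. Sum this inequality with weights $v_k(\beta_j)$, and sum the bound on $\la M_i,x_k\ra$ with weights $P_{ik}$. The results are
\begin{equation}\label{MM}
\la M_i,M_j\ra\ge c_{ij}-C\epsilon,\qquad\la M_i,m_i\ra\ge\gamma_i^2-C\epsilon .
\end{equation}
By the Cauchy--Schwarz inequality, $H(\beta_i)H(\beta_j)\ge c_{ij}-C\epsilon$ and $H(\beta_i)\ge\gamma_i-C\epsilon$.

\emph{Step 3: conclusion.}
Take $h_i=(1+C_1\epsilon)H(\beta_i)$ with $C_1$ large. Steps 1 and 2 give (i), (iii) and the first part of (ii). The second part follows because $Y_{ij}\le\max(c_{ij}+\epsilon,\gamma_i\gamma_j)$ for $i\ne j$.

Any four vectors $y_0,\dots,y_3$ in the unit ball satisfy
\[
1-\la y_0,y_3\ra\le3\sum_{k=1}^3\big(1-\la y_{k-1},y_k\ra\big).
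\]
To see this, extend them to unit vectors using four new orthogonal directions, and square the triangle inequality. Apply this to $m_i/h_i$, $M_i/h_i$, $M_j/h_j$ and $m_j/h_j$. By (\ref{gram}) and (ii), the left side is at least $d_id_j|X_{ij}|/(h_ih_j)$. Bounding the right side by (\ref{MM}), and using $\epsilon\le h_ih_j-c_{ij}$, proves (iv).\qed

\subsection{Proof of Lemma \ref{l:avg}}
Let $\pi_{ij}=|X_{ij}|Y_{ij}$ for $i\ne j$, and $\pi_{ii}=0$. By (\ref{gram}), the row sums of $\pi$ are $\hat\mu_i=\gamma_i^2/d_i$. Since $h^TXh\ge0$,
\[
\sum_{i\ne j}|X_{ij}|(h_ih_j-Y_{ij})\le\sum_i\frac{h_i^2-\gamma_i^2}{d_i}\le Cp\epsilon .
\]
Also $\sum_{j\ne i}|X_{ij}|=\rho_i/d_i\asymp1$, so (\ref{Yc}) gives
\begin{equation}\label{gap}
\sum_{i\ne j}|X_{ij}|(h_ih_j-c_{ij})\le Cp\epsilon .
\end{equation}
Multiplying Lemma \ref{l:pot}(iv) by $|X_{ij}|$ and summing proves the third claim.

For the other two, note that
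\begin{equation}\label{sz}
0\le s_{ij}+\zeta_i+\zeta_j=\log(h_ih_j/c_{ij})\le C(h_ih_j-c_{ij}).
\end{equation}
Summing against $\pi^\circ$ shows that $\sum_i\mu_i\zeta_i\ge0$. Summing against $\pi$ and using (\ref{gap}) shows that
\begin{equation}\label{three}
\sum_{i,j}\pi_{ij}s_{ij}+2\sum_i\mu_i\zeta_i+2\sum_i(\hat\mu_i-\mu_i)\zeta_i\le Cp\epsilon .
\end{equation}
The function $\phi_i(t)=t^2/(\sigma_i-t^2)$ is increasing on $(0,\sqrt{\sigma_i})$, and
\[
\hat\mu_i-\mu_i=\phi_i(\gamma_i)-\phi_i(g_i)+O(\epsilon),\qquad\zeta_i=\log\gamma_i-\log g_i+O(h_i-\gamma_i).
\]
The two main terms have the same sign, and all terms are bounded. By Lemma \ref{l:pot}(i), the last sum in (\ref{three}) is therefore at least $-Cp\epsilon$. The first two sums are nonnegative, so each is at most $Cp\epsilon$. Together with (\ref{slack}), this proves the first two claims.\qed

\subsection{Proof of Lemma \ref{l:chain}}
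For $i\in B_l$ and $j\in B_{r'}$ we have
\begin{equation}\label{Dblock}
D_{ij}=|l-r|/N+O(\delta).
\end{equation}
By (\ref{slack}), it follows that $s_{ij}\le C\epsilon$ when $|l-r|\le1$.

\emph{Step 1: a large subset of each block on which $\zeta$ is controlled.}
Define
\[
\underline\zeta_l=\min_{k\in B_l}\zeta_k,\qquad\bar\zeta_l=N\int_{J_l}\zeta_{\iota(t)}\,dt,\qquad
Z_l=2\bar\zeta_l-\underline\zeta_l,\qquad A_l=\{k\in B_l:\zeta_k\le Z_l\}.
\]
Markov's inequality, applied to $\zeta_{\iota(t)}-\underline\zeta_l$, shows that $\iota(t)\in A_l$ on at least half of $J_l$. Hence $|A_l|\ge p\delta/C$. Also $|Z_l|\le C$. By (\ref{sz}) and Lemma \ref{l:avg},
\begin{equation}\label{Z}
Z_l+Z_{l'}\ge\underline\zeta_l+\underline\zeta_{l'}\ge-C\epsilon,\qquad
\sum_lZ_l=2N\frac{\sum_i\mu_i\zeta_i}{\sum_i\mu_i}-\sum_l\underline\zeta_l\le CN\epsilon .
\end{equation}

\emph{Step 2: propagation of lower bounds.}
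Suppose that $Xf\ge0$ entrywise, and that $f\ge\alpha g$ on $A_l$ for some $\alpha>0$. We claim that, for every index $k$,
\begin{equation}\label{prop}
f_k\ge\alpha g_k\exp\Big(-2Z_l-\max_{j\in A_l}s_{kj}-C\epsilon\Big).
\end{equation}
Let $q_k=|A_l|^{-1}\sum_{j\in A_l}Y_{kj}/g_j$. Then $Xq$ vanishes outside $A_l$. For $k\in A_l$, Lemma \ref{l:pot}(ii) gives
\[
q_k\le g_ke^{2Z_l}+C/|A_l|\le g_ke^{2Z_l+C\epsilon}.
\]
Thus $y=f-\alpha e^{-2Z_l-C\epsilon}q$ is nonnegative on $A_l$, and $Xy$ is nonnegative outside $A_l$. Split $y=y_+-y_-$ into positive and negative parts. The off-diagonal entries of $X$ are nonpositive, so
\[
0\le y_-^TXy=y_-^TXy_+-y_-^TXy_-\le-y_-^TXy_- .
\]
This forces $y_-=0$. Finally, (\ref{Yc}) gives $q_k\ge g_k\exp(-\max_{j\in A_l}s_{kj}-C\epsilon)$ for every $k$, and (\ref{prop}) follows.

\emph{Step 3: iteration along the antidiagonal.}
Let $i\in B_l$ and $j\in B_{r'}$, and let $f$ be the $i$th column of $Y$. Then $Xf\ge0$, and $f\ge g_ie^{-C\epsilon}g$ on $A_{l'}$ by (\ref{Yc}). Apply (\ref{prop}) successively to the sets
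\[
A_{l'},\ A_l,\ A_{(l\pm1)'},\ A_{l\pm1},\ \dots,\ A_{r'},\ A_r,
\]
where the sign moves $l$ toward $r$. Slacks between consecutive sets, and between $A_r$ and $j$, are at most $C\epsilon$. This proves (\ref{chain}) with $\xi_k=2(Z_k+Z_{k'})+C_2\epsilon$ for large $C_2$. By (\ref{Z}), we may assume that $\xi_k\ge\epsilon$, and $\sum_k\xi_k\le CN\epsilon\le C\lambda\delta$.

\emph{Step 4: the bound on $\zeta$.}
By (\ref{chain}) and Lemma \ref{l:pot}(ii), $\zeta_i+\zeta_j\ge-C\lambda\delta$ for all $i\ne j$. Each $B_l$ has at least two elements. On it, $\zeta$ oscillates by at most $C\lambda\delta$, by (\ref{mono}), (\ref{spread}) and Lemma \ref{l:pot}(iii). Hence $\zeta_i\ge-C\lambda\delta$ for all $i$. Since $\underline\zeta_l+\underline\zeta_{l'}\le\xi_l/2\le C\lambda\delta$, the oscillation bound also gives $\zeta_i\le C\lambda\delta$.\qed

\subsection{Proof of Theorem \ref{t:main}}
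By Lemma \ref{l:apriori} and $\theta\le2-1/(Ka^2)$, for small $\delta$ and $i\ne j$,
\[
Y_{ij}\le S_{ij}+(\theta-1)\lambda+C\lambda\delta^2<S_{ij}+\lambda .
\]
So the solution of the relaxation (\ref{onesided}) is feasible for (\ref{dual}), and therefore solves it. The rest of the proof needs only the five lemmas.

(a) This follows from (\ref{kkt}) and Lemma \ref{l:apriori}.

(c) Consider an edge with $i\in B_l$ and $j\in B_{r'}$. Comparing $Y_{ij}\le c_{ij}+\epsilon$ with (\ref{chain}), and using (\ref{slack}), we obtain
\begin{equation}\label{edge}
\lambda D_{ij}^2+\epsilon\le C\sum_{k\in[l,r]}\xi_k\le C\lambda\delta .
\end{equation}
Hence $D_{ij}\le C\sqrt\delta$. The mean square bound follows from Lemma \ref{l:avg} and (a).

(b) Lemmas \ref{l:pot} and \ref{l:chain} give $g_ig_je^{-C\lambda\delta}\le Y_{ij}\le h_ih_j\le g_ig_je^{C\lambda\delta}$ for $i\ne j$. They also give $\gamma_i\le g_i+C\lambda\delta$. By (c), every $i$ has a non-neighbor $j\ne i$, and then $\gamma_i\ge Y_{ij}/\gamma_j\ge g_i-C\lambda\delta$. Thus
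\begin{equation}\label{gg}
\gamma_i=g_i+O(\lambda\delta),
\end{equation}
and the claim about $1/X_{ii}=Y_{ii}-\gamma_i^2$ follows.

(d) By (a), the Cauchy--Schwarz inequality and Lemma \ref{l:avg},
\[
p^2\le C\Big(\sum_{i\ne j}|X_{ij}|\Big)^2\le C|E|\sum_{i\ne j}X_{ij}^2\le C|E|\,p\epsilon ,
\]
which is the lower bound.

For the upper bound, call $(l,r)$ active if some edge joins $B_l$ to $B_{r'}$. By (\ref{Dblock}) and (\ref{edge}), the interval $R=[l,r]$ of an active pair satisfies $\epsilon|R|^2\le C\sum_{k\in R}\xi_k$. From these intervals, select a disjoint family $R_1,R_2,\dots$ greedily in order of decreasing length. Each active interval meets a selected interval $R_t$ that is at least as long, so it lies in the threefold enlargement of $R_t$. The number of active pairs is therefore at most
\[
9\sum_t|R_t|^2\le\frac C\epsilon\sum_{k=1}^N\xi_k\le CN .
\]
Each active pair carries at most $C(p\delta)^2$ edges. Hence $|E|\le Cp^2\delta$.\qed

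\subsection{Proof of Proposition \ref{p:small}}
Let $G=(\Sigma+2\lambda I)^{-1}$. The Sherman--Morrison formula gives $-G_{ij}\asymp1/p$ for $i\ne j$ and $0<G_{ii}\le C$. So the entries of $G\one$ are bounded, and $\lambda\one^TG\one\le1/2$ when $\lambda p$ is small. The matrix $\tilde Y=\Sigma+2\lambda I-\lambda\one\one^T$ is then positive definite, and for $i\ne j$,
\[
(\tilde Y^{-1})_{ij}=G_{ij}+\frac{\lambda(G\one)_i(G\one)_j}{1-\lambda\one^TG\one}\le-\frac1{Cp}+C\lambda<0 .
\]
Thus $\tilde Y-S=\lambda\operatorname{sign}(\tilde Y^{-1})$, which is the optimality condition for (\ref{primal}).\qed

\section{Proofs for Sections 4 and 5}
\subsection{Proof of Theorem \ref{t:gen}}
The first assertion was proved in Appendix A.

In case (i), the ratio $g_i/\beta_i$ increases with $i$ by (\ref{mono}). For $\delta\le1/C_0$ this gives
\[
g_ig_j\le\beta_i\beta_j\,g_p^2/\beta_p^2\le\beta_i\beta_j+\lambda(1-C_0\delta).
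\]
For large $C_0$, conclusion (b) then yields $Y_{ij}\le S_{ij}+\lambda$, so $Y$ solves (\ref{dual}).

In case (ii), we use $\beta_p-\beta_{p-1}\le C\delta$, (\ref{mono}) and $g_p/\beta_p=1+O(\lambda)$ to get
\[
g_{p-1}g_p-\beta_{p-1}\beta_p=g_p^2-\beta_p^2+O(\lambda\delta).
\]
For large $C_0$, conclusion (b) yields $Y_{p-1,p}>S_{p-1,p}+\lambda$, so $Y$ does not solve (\ref{dual}). If the solution of (\ref{primal}) had no positive off-diagonal entry, its inverse would be feasible for (\ref{onesided}) and satisfy (\ref{kkt}). It would then equal $Y$, a contradiction.

Finally, let $b/a>1+\sqrt2$. Choose a density $\omega$ on $[a,b]$, bounded above and below, such that the median $z$ of the measure $x^2\omega(x)\,dx$ satisfies $b/z>1+\sqrt2$. Take the loadings to be equally spaced quantiles of $\omega$, with $\psi_i=1$ and $S=\Sigma$. Let $\lambda\to0$ and $\delta=(\lambda p)^{-1/3}\to0$. For $k=\iota(1/2)$ we have $\beta_k\to z$, and $s_{kk}\le C\epsilon$ by (\ref{slack}). By (\ref{square}),
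\[
g_p^2\ge\frac{c_{pk}^2}{g_k^2}\ge\beta_p^2-\lambda+\lambda\frac{(\beta_p-\beta_k)^2}{\beta_k^2-\lambda}-C\epsilon .
\]
The last fraction tends to $(b/z-1)^2>2$, so case (ii) eventually holds.\qed

\subsection{Proof of Theorem \ref{t:port}}
Insert Theorem \ref{t:main}(b) and (\ref{gg}) into $\gamma_i^2=\sum_kP_{ik}Y_{ik}$. This gives
\begin{equation}\label{harm}
\sum_kP_{ik}g_k=g_i+O(\lambda\delta),\qquad\text{that is,}\qquad(Xg)_i=O(\lambda\delta).
\end{equation}
For $i<k$, (\ref{mono}) shows that
\begin{equation}\label{diffs}
g_k-g_i\asymp\frac1{g_i}-\frac1{g_k}\asymp\beta_k-\beta_i,\qquad
\frac{\beta_i}{g_i}-\frac{\beta_k}{g_k}\asymp\lambda(\beta_k-\beta_i).
\end{equation}

(c) For any vector $y$, expanding the right side verifies that
\[
y^TX\one=\sum_i\frac{y_i}{g_i}(Xg)_i+\frac12\sum_{i\ne j}|X_{ij}|g_ig_j\Big(\frac{y_i}{g_i}-\frac{y_j}{g_j}\Big)\Big(\frac1{g_i}-\frac1{g_j}\Big).
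\]
For $y=\one$ and $y=\beta$, the first sum is $O(p\lambda\delta)$ by (\ref{harm}). By (\ref{diffs}), the second has order $T$ and $\lambda T$ respectively, where $T=\sum_{i\ne j}|X_{ij}|(\beta_i-\beta_j)^2$. By Theorem \ref{t:main}(c), all neighbors of a variable with $F_i\le1/4$ have $F_j\ge2/3$. Theorem \ref{t:main}(a) and (\ref{spread}) then give $T\asymp p$. For small $\delta$ we conclude that
\[
\one^TX\one\asymp p,\qquad\beta^TX\one\asymp\lambda p .
\]
Hence $\beta^Tw\asymp\lambda$ and $w^TYw=1/(\one^TX\one)\asymp1/p$. Since $|w_i|\le C/p$ and $\sum_iw_i=1$,
\[
w^T\Sigma w=(\beta^Tw)^2+\sum_i\psi_iw_i^2\asymp\lambda^2+1/p .
\]
Every $v$ with $\one^Tv=1$ has $v^T\Sigma v\ge1/(Kp)$. Conversely, take the equally weighted portfolios on the lowest and highest thirds of $[a,b]$. An affine combination of them with bounded coefficients has $\beta^Tv=0$, and so has variance at most $C/p$.

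(a) Since $D_{ii^*}\le C/p$, (\ref{spread}) and (\ref{diffs}) give $|g_k-g_{i^*}|\le C(D_{ik}+\delta)$. By (\ref{harm}),
\[
\Big|\rho_i-\frac{g_i}{g_{i^*}}\Big|\le C\delta+C\sum_{k\ne i}|X_{ik}|D_{ik}.
\]
Now $(X\one)_i=(1-\rho_i)/d_i$. Theorem \ref{t:main} and the Cauchy--Schwarz inequality therefore yield
\begin{equation}\label{Xu}
\max_i|(X\one)_i-u_i|\le C\sqrt\delta,\qquad\sum_i|(X\one)_i-u_i|\le Cp\delta .
\end{equation}
Since $\one^TX\one\asymp p$ and $\sum_i|u_i|\le Cp$, normalizing proves (a).

(b) If $F_i\ge1/2$, then (\ref{spread}) and (\ref{diffs}) give $g_i-g_{i^*}\ge(2F_i-1)/C-C\delta$. By (\ref{Xu}),
\[
(X\one)_i\le-(2F_i-1)/C+C\sqrt\delta .
\]
The case $F_i\le1/2$ is symmetric, and the sign pattern follows. At least $p/C$ assets have $F_i\ge3/4$, and each of them has $w_i\le-1/(Cp)$. Since $\sum_i|w_i|\le C$, the short side is at least $1/C$.\qed

\end{document}
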